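# On Conditional Independence Testing with Non-identically Distributed Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of testing conditional independence from i.i.d. data is well understood. In practice, data often come from many different sources that supply only a few draws each, and for such data no bound better than that of learning the whole distribution has been available. This paper settles the problem for two binary variables and a conditioning variable with $n$ values. It first constructs testers from rounds of one draw per source, and then proves lower bounds that match them up to absolute constants, for every number of draws per source. At small constant accuracy, the sample complexity is $\Theta(n)$ with at most three draws per source, $\Theta(n^{21/22})$ with four, and $\Theta(n^{6/7})$, the i.i.d. rate, with five or more. The dependence on the accuracy is also determined.

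## 1 Introduction

Deciding whether $X$ and $Y$ are independent given $Z$ is a basic step in causal discovery, in learning graphical models and in auditing classifiers for fairness. For binary $X,Y$ and $Z\in[n]$, Canonne et al. (2018) determined the number of i.i.d. samples needed. At constant accuracy it is $\Theta(n^{6/7})$, so testing is possible even when most values of $Z$ are never observed. Neykov, Balakrishnan and Wasserman (2021) extended their approach to continuous $Z$ under smoothness conditions.

These results require identically distributed data. A data set collected from many users, sites or time periods usually does not have this property. Garg et al. (2023) therefore introduced a model in which $T$ arbitrary sources supply $c$ draws each and the object of interest is the average distribution. They showed that one draw per source suffices for learning, that two are necessary and sufficient for sublinear identity testing, and that three suffice for sublinear closeness testing. They left open the sample complexities of other natural properties. For conditional independence at distance $\varepsilon$, the only bounds we know of are the $O(n/\varepsilon^2)$ implied by their learning result and the i.i.d. lower bound.

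The same two-level sampling appears in algorithm configuration, with problem instances as sources and runs as draws. Extending Birattari (2004), Liu et al. (2019) split the variance of a performance estimate into a within-instance part and an across-instance part. They proved that spreading the runs evenly over the instances minimizes it. If the target is the average over the given instances, even allocation removes the across-instance part altogether, as in stratified sampling. A *round*, meaning one draw from every source, resembles such an allocation. We treat it as the unit of data, and ask how many rounds a test needs.

This paper answers that question for conditional independence. The optimal total number $cT$ of draws is shown to be of order $R_c$, where

$$
R_c=\frac{\sqrt n}{\varepsilon^2}+
\begin{cases}
n/\varepsilon^2, & c=1,\\[2pt]
n/\varepsilon, & c=2,3,\\[2pt]
\min\big\{n^{21/22}/\varepsilon^{14/11},\ n/(\varepsilon\sqrt{\ln n})\big\}, & c=4,\\[2pt]
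\min\big\{n^{6/7}/\varepsilon^{8/7},\ n^{7/8}/\varepsilon\big\}, & c\ge5.
\end{cases}
$$

First, testers attaining these rates are given (Theorems 1 and 2). As in Canonne et al. (2018), the main statistic estimates a weighted sum of squared determinants. This takes four rounds for the polynomial and a fifth for the weights. With four rounds the weights must reuse data, and most of the resulting bias is removed by using exactly one draw from every source in each weight.

Second, matching lower bounds are proved (Theorems 3 and 4). The main difficulty is the case $c=4$, where the remaining bias must be shown to be unavoidable for every tester. The proof uses duality between statistics and hard priors, in the spirit of Valiant and Valiant (2011) and Polyanskiy and Wu (2019). Its new ingredient is a rigidity property of statistics whose means have degree four in each source.

## 2 Conditional Independence Testing Problem

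Let $\mathrm{CI}$ be the set of distributions of $(X,Y,Z)$ on $\{0,1\}^2\times[n]$ under which $X$ and $Y$ are independent given $Z$.

**Definition 1 (Testing Problem).** There are $T$ unknown distributions $p_1,\dots,p_T$ on $\{0,1\}^2\times[n]$, called sources, with average $\bar p$. We observe $c$ draws from each source, all independent and labeled by source. A *tester* must accept with probability at least $2/3$ whenever $\bar p\in\mathrm{CI}$. It must reject with probability at least $2/3$ whenever $d_{\rm TV}(\bar p,\mathrm{CI})\ge\varepsilon$.

No assumption is made on the individual sources. Throughout, $n$ is larger and $\varepsilon$ is smaller than suitable absolute constants. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\|\cdot\|_q$ is the $L_q$ norm.

**Definition 2 (Tables).** A *table* is a nonnegative $2\times2$ matrix $\lambda$, with entry sum $|\lambda|$. Let $\delta(\lambda)=\det\lambda/|\lambda|$ and $\delta(0)=0$. The set $\{Z=z\}$ is called *stratum* $z$. Its table is $\lambda_z=\sum_i p_i(\cdot,\cdot,z)$, and we write $r_z=|\lambda_z|$ and $\delta_z=\delta(\lambda_z)$.

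Thus $\sum_z r_z=T$, and $\bar p\in\mathrm{CI}$ exactly when every $\det\lambda_z$ is zero.

**Lemma 1.** *The function $\delta$ is 1-Lipschitz in the entrywise $\ell_1$ norm, and*
$$\frac1{2T}\sum_z|\delta_z|\le d_{\rm TV}(\bar p,\mathrm{CI})\le\frac2T\sum_z|\delta_z|.$$

*Proof.* Up to sign, each partial derivative of $\delta$ is a row sum times a column sum divided by $|\lambda|^2$. This gives the Lipschitz property and hence the left inequality. Every entry of $\lambda$ differs by $|\delta(\lambda)|$ from that of the rank-one table with the same margins, which gives the right inequality. ∎

## 3 Testers Based on Rounds

**Definition 3 (Rounds).** Round $j$ consists of the $j$-th draw of every source. Fix a stratum and drop the index $z$. Let $I_{ij}$ be the table indicating the cell of the $j$-th draw of source $i$, with $I_{ij}=0$ if that draw is in another stratum. Put $N_j=\sum_i I_{ij}$ and $M_j=|N_j|$.

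**Lemma 2.** *The tables $N_1,\dots,N_c$ are independent with mean $\lambda$, and the variance of each entry is at most its mean. Suppose $G_z$ is a function of the indicators $I_{ij}$ of stratum $z$, and $G_z^{-o}$ is its value after draw $o$ is deleted. Then*
$$\operatorname{Var}\Big(\sum_zG_z\Big)\le\sum_z\mathbb E\sum_{o\text{ in stratum }z}(G_z-G_z^{-o})^2.\tag{1}$$

*Proof.* Each source enters each round exactly once, which gives the first claim. The Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Section 3.1) states that $\operatorname{Var}G\le\sum_o\mathbb E(G-G_o)^2$ whenever $G_o$ does not depend on the $o$-th independent input. Deleting a draw affects only its own stratum, so (1) follows. ∎

We also use standard facts about a sum $M$ of independent Bernoulli variables with $\mathbb EM=r$. For each fixed $q$,
$$\mathbb E(1+M)^q\lesssim(1+r)^q\ \ (q\in\mathbb R),\qquad \|M-r\|_q\lesssim\sqrt{1+r}\ \ (q\ge1).\tag{2}$$
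Both follow from Bernstein's inequality. If $r\le1$, then also $\mathbb EM^9\lesssim r$, because the $j$-th factorial moment is at most $r^j$.

**Theorem 1.** *There is an absolute constant $A$ such that, for $c\le3$, a tester exists whenever $T\ge AR_c$.*

*Proof.* By Lemma 2, the empirical distribution of one round has expected $\ell_1$ error at most $\sqrt{4n/T}$. This handles $c=1$, as in Garg et al. (2023).

For $c=2,3$, let $v(x)=(x+\sqrt n)^{-1/2}$ and $g(N)=\delta(N)v(|N|)$, and use the statistic $\widehat Q=\sum_zg(N_1)g(N_2)$.

Fix a stratum with $r>0$ and one round, with table $N$ and count $M$. Let $a=\lambda_{0\cdot}/r$ and $b=\lambda_{\cdot0}/r$. The variables $E=N_{0\cdot}-aM$ and $E'=N_{\cdot0}-bM$ are centered, have variance at most $r$, and are at most $M$ in absolute value. With $0/0=0$,
$$\delta(N)=(N_{00}-abM-aE'-bE)-EE'/M.$$
The bracket has mean $\delta(\lambda)$. Splitting according to whether $M\ge r/2$ gives
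$$\mathbb E\big[|EE'|/M\big]\le2+(r/2)\Pr(M<r/2)\le4.$$

By (1) and (2), $\operatorname{Var}\delta(N)\le r$ and $\operatorname{Var}v(M)\lesssim n^{-1/2}/(1+r)$. The covariance of $\delta(N)$ and $v(M)$ is therefore $O(n^{-1/4})$, and
$$\mathbb Eg(N)=\delta(\lambda)\,\mathbb Ev(M)+O(n^{-1/4}).$$
Since $\mathbb E\widehat Q=\sum_z(\mathbb Eg)^2$, it is $O(\sqrt n)$ when $\bar p\in\mathrm{CI}$. When $\bar p$ is $\varepsilon$-far, Jensen's inequality, Cauchy–Schwarz and Lemma 1 give
$$\mathbb E\widehat Q+O(\sqrt n)\ge\frac12\sum_z\frac{\delta_z^2}{r_z+\sqrt n}\gtrsim\frac{\varepsilon^2T^2}{T+n^{3/2}}\gtrsim A\sqrt n.$$

Deleting a draw changes $g(N)$ by $O(v(M))$, and $Mv(M)^2\le1$. So (1) gives $\operatorname{Var}g(N)\lesssim1$, and then $\operatorname{Var}\widehat Q\lesssim\sum_z\mathbb Eg^2\lesssim n+\mathbb E\widehat Q$. By Chebyshev's inequality, rejecting when $\widehat Q>\sqrt{An}$ is a tester for large $A$. ∎

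With four rounds, $(\det\lambda)^2$ has an unbiased estimator. Its variance is large in heavy strata, so these must be down-weighted.

**Definition 4 (Admissible Weight).** A differentiable $w:[0,\infty)\to(0,1]$ with $w(0)=1$ is *$\Lambda$-admissible* if
$$0\le-w'(x)\le\frac{3w(x)}{1+x},\qquad \min\{1+x,\Lambda\}\lesssim(1+x)^3w(x)\le\Lambda.$$
The associated signal is $Q=\sum_zw(r_z)(\det\lambda_z)^2$.

The first condition says that $w$ is nonincreasing and $(1+x)^3w(x)$ is nondecreasing. With (2) and Markov's inequality, this implies
$$\|w(M_j)\|_q\lesssim w(r),\qquad \bar w:=\mathbb Ew(M_j)\gtrsim w(r),\qquad w(k-1)-w(k)\lesssim\frac{w(k)}{1+k}.\tag{3}$$

**Definition 5 (Statistic $\widehat Q_c$).** Let $B$ be the symmetric bilinear form with $B(\lambda,\lambda)=\det\lambda$. For $c\in\{4,5\}$, let $\widehat Q_c=\sum_zU_c\,B(N_3,N_4)$, where
$$U_5=w(M_5)B(N_1,N_2),\qquad U_4=\sum_iw\big(M_1-|I_{i1}|+|I_{i2}|\big)\,B(I_{i1},N_2).$$

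Reserving separate draws for the weights, as $U_5$ does, is a familiar device (Diakonikolas and Kane 2016; Garg et al. 2023). In $U_4$, the first draw of source $i$ is in use, so its second draw takes its place in the count. The count thus still contains exactly one draw from every source.

**Lemma 3.** *If $\bar p\in\mathrm{CI}$, then $\mathbb E\widehat Q_c=0$. In general $\mathbb E\widehat Q_5\gtrsim Q$ and $\mathbb E\widehat Q_4+\mathcal B\gtrsim Q$, where*
$$\mathcal B=\sum_z\mathbb E\,\beta(M_1),\qquad\beta(k)=\frac{k^2(w(k-1)-w(k))^2}{w(k)},\qquad\beta(0)=0.$$

*Proof.* The factor $B(N_3,N_4)$ is independent of $U_c$ and has mean $\det\lambda$, which proves the first claim. Also $\mathbb EU_5=\bar w\det\lambda$, which proves the second.

For $U_4$, expand $N_2=\sum_lI_{l2}$, and write $q_i=\mathbb EI_{i1}$ and $M^{-i}=M_1-|I_{i1}|$. If $l\ne i$, the count $M^{-i}+|I_{i2}|$ has the law of $M_1$ and is independent of $(I_{i1},I_{l2})$. The term $(i,l)$ then has mean $\bar wB(q_i,q_l)$. The term $(i,i)$ has mean $\det q_i\cdot\mathbb Ew(M^{-i}+1)$. Therefore $\mathbb EU_4=\bar w\det\lambda+e$, where
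$$|e|\le\sum_i|q_i|\,\mathbb E\big[w(M^{-i})-w(M^{-i}+1)\big]=\mathbb E\big[M_1(w(M_1-1)-w(M_1))\big].$$
Cauchy–Schwarz gives $e^2\le\bar w\,\mathbb E\beta(M_1)$. Hence
$$(\bar w\det\lambda+e)\det\lambda\ge\tfrac12\bar w(\det\lambda)^2-\tfrac12\mathbb E\beta(M_1).$$
Sum over the strata and use (3). ∎

**Lemma 4.** *We have $\operatorname{Var}\widehat Q_c\lesssim\mathcal V+\Lambda Q$, where $\mathcal V=\sum_z\min\{r_z,1\}(1+r_z)^6w(r_z)^2$.*

*Proof.* We bound the contribution of one stratum to (1). Let $M=\sum_jM_j$. The summand of $\widehat Q_c$ is $O(M^4)$ before and after a deletion. So for $r\le1$ the contribution is $O(\mathbb EM^9)=O(r)$.

Let $r>1$ and $K=|\det\lambda|+r^{3/2}$. By (2), $B(N_1,N_2)$ and $B(N_3,N_4)$ have $L_q$ norms $O(K)$, and a deletion changes them by $O(M)$. By (3),
$$U_4=w(M_1)B(N_1,N_2)+O(w(M_1)M)$$
both before and after a deletion. A deletion therefore changes $U_c$ by
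$$O\big(w(M_j)\,(M+M^2/(1+M_j))\big),$$
where $j=1$ for $c=4$ and $j=5$ for $c=5$. By Hölder's inequality, this bound has $L_q$ norm $O(w(r)r)$, and $\|U_c\|_q\lesssim w(r)K$.

The largest change of the summand thus has $L_4$ norm $O(w(r)rK)$. As $\|M\|_2\lesssim r$, the contribution is
$$O(r^3w(r)^2K^2)=O\big(r^6w(r)^2+\Lambda w(r)(\det\lambda)^2\big).\qquad∎$$

**Lemma 5.** *If $d_{\rm TV}(\bar p,\mathrm{CI})\ge\varepsilon$, then $Q\gtrsim\min\{\varepsilon^4T^4/n^3,\ \varepsilon^2T^2/n,\ \varepsilon^2T\Lambda\}$.*

*Proof.* By Lemma 1, either the strata with $r_z\le1$ or those with $r_z>1$ contribute at least $\varepsilon T/4$ to $\sum|\delta_z|$. In the first group $w(r_z)(\det\lambda_z)^2\ge\delta_z^4/8$, and Hölder's inequality gives $Q\gtrsim(\varepsilon T)^4/n^3$. In the second group $w(r_z)(\det\lambda_z)^2\gtrsim\delta_z^2/(1+r_z/\Lambda)$, and Cauchy–Schwarz gives $Q\gtrsim(\varepsilon T)^2/(n+T/\Lambda)$. ∎

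**Theorem 2.** *There is an absolute constant $C$ such that, for $c\ge4$, a tester exists whenever $cT\ge CR_c$.*

*Proof.* If $c>5$, regard each source as $\lfloor c/5\rfloor$ identical sources with five draws each. We may thus assume that $c\in\{4,5\}$ and $T\ge AR_c$ for a large constant $A$. Put
$$\tau=\sqrt{\min\{n,T\}}\ \ \text{if }c=5,\qquad\tau=\min\{T^{6/7},n/\ln^2n\}\ \ \text{if }c=4.$$
We choose an admissible weight such that
$$\Lambda\lesssim\tau\lesssim\sqrt n\Lambda,\qquad\mathcal V\lesssim\tau^2,\qquad\text{and, if }c=4,\quad\mathcal B\lesssim\tau.\tag{4}$$

*Case $c=5$.* Take $w=(1+x)^{-3}$ and $\Lambda=1$. Then $\mathcal V\le\min\{n,T\}$.

*Case $c=4$ and $\tau=T^{6/7}$.* Take $L=T^{1/7}$, $w=(1+x/L)^{-3}$ and $\Lambda=L^3$. Then $(1+x)^3w\asymp\min\{1+x,L\}^3$, so $\mathcal V\lesssim TL^5=\tau^2$. Also $\beta(k)\lesssim k^2/(L+k)^2\le k/L$, so $\mathcal B\lesssim T/L=\tau$.

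*Case $c=4$ and $\tau=n/\ln^2n$.* Take $w=v^2$, where
$$v(x)=\frac{\ln(1+y)}{\ln(1+n^{1/4})},\qquad y=\frac{n^{1/4}}{(1+x)^{3/2}},\qquad\Lambda=\frac{\sqrt n}{\ln^2(1+n^{1/4})}.$$
Then $(1+x)^3w=\Lambda(\ln(1+y)/y)^2$. This is nondecreasing in $x$, is at most $\Lambda$, and is of order $\Lambda$ when $y\le1$. When $y>1$ we have $(1+x)v\gtrsim1$, because $v\ge1/2$ for $1+x\le n^{1/12}$ and $v\gtrsim1/\ln n$ otherwise. So $w$ is admissible, and $\mathcal V\le n\Lambda^2\asymp\tau^2$. Finally, $(1+x)|v'|\lesssim1/\ln n$ gives $\beta(k)\lesssim1/\ln^2n$, so $\mathcal B\lesssim\tau$.

In all cases, $T\ge AR_c$ gives $\varepsilon^4T^4/n^3\ge A\tau$ and $\varepsilon^2T\Lambda\gtrsim A\tau$. Since $\tau\le n$, the first of these implies $\varepsilon^2T^2/n\ge\sqrt A\,\tau$. By Lemma 5, $Q\gtrsim\sqrt A\,\tau$ in the far case.

Reject when $\widehat Q_c>A^{1/4}\tau$. By Lemmas 3 and 4, (4) and Chebyshev's inequality, both error probabilities are $O(A^{-1/2})$. ∎

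## 4 Lower Bounds on Sample Complexity

Identical sources are allowed, so the i.i.d. lower bound applies to $cT$.

**Lemma 6 (Canonne et al. 2018).** *Testing conditional independence on $\{0,1\}^2\times[n]$ at distance $\varepsilon$ from i.i.d. data requires*
$$\Omega\big(\max\{\sqrt n/\varepsilon^2,\ \min\{n^{7/8}/\varepsilon,\ n^{6/7}/\varepsilon^{8/7}\}\}\big)$$
*samples.*

This settles $c\ge5$ and gives the term $\sqrt n/\varepsilon^2$ for every $c$. The other hard instances are built stratum by stratum.

**Definition 6 (Profile and Record).** A *profile* $\pi=(x;q_1,\dots,q_k)$ consists of a table $x$, its *diffuse part*, and a multiset of tables with $|q_i|\le1$, its *dedicated sources*. Put $\lambda(\pi)=x+\sum_iq_i$ and $\operatorname{size}(\pi)=|x|+k$. The profile is *null* if $\det\lambda(\pi)=0$.

Each $q_i$ produces a word of $c$ independent letters, each a cell with the probabilities in $q_i$ and a blank otherwise. The *record* of $\pi$ consists of four independent Poisson counts with mean table $cx$, and the number of occurrences of each word that is not entirely blank. Its law is $P_\pi$. For a measure $\Pi$ on profiles, let $P_\Pi=\int P_\pi\,d\Pi$.

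All measures on profiles below are nonnegative and finitely supported. Records are integer vectors, and products of measures on records denote convolution. Thus $P_{\pi\cup\pi'}=P_\pi P_{\pi'}$.

Let $f(q)$ be the law of the record of one dedicated source $q$. It is a polynomial of degree at most $c$ in $q$ whose coefficients are signed measures, and $f(0)=1$. We extend it polynomially to all real matrices $q$.

**Lemma 7.** *There is an absolute constant $C_0$ for which the following holds. Let $m,S\ge1$. Let $\Pi_0,\Pi_1$ each have mass at most $3m$ and total size at most $3S$, with $\Pi_0$ supported on null profiles. Suppose that*
$$\sum_{\rm records}\big(\sqrt{P_{\Pi_0}}-\sqrt{P_{\Pi_1}}\big)^2\le0.01,\qquad\Pi_1\{|\delta(\lambda(\pi))|\ge\Delta\}\ge K\ge400.$$
*If $n\ge C_0m$ and $K\Delta\ge8C_0\varepsilon S$, then no tester exists for any $T\le S$.*

*Proof.* A tester for $T$ sources yields one for any multiple of $T$. To see this, divide the sources into $T$ equal groups, and simulate the $j$-th draw from a group's average by the $j$-th draw of a freshly chosen random member. It thus suffices to exclude $T\in[C_0S,2C_0S]$.

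Under hypothesis $b\in\{0,1\}$, draw a Poisson process of profiles with intensity $\Pi_b$. For large $C_0$, with probability at least $0.99$ there are fewer than $n$ profiles and their total size is at most $T/200$. On this event, build the sources as follows.

- Assign the profiles to uniformly random distinct strata in $[n-1]$.
- Place their dedicated sources at uniformly random distinct positions among the first $\lfloor T/2\rfloor$ sources.
- Give each of the other $T'=\lceil T/2\rceil$ sources the table $x_z/T'$ in stratum $z$, where $x_z$ is the diffuse part assigned to $z$.
- Put all remaining mass of every source on the dummy point $(0,0,n)$.

Each occupied stratum then has the table $\lambda(\pi)$ of its profile. Under hypothesis 0, $\bar p\in\mathrm{CI}$. Under hypothesis 1, with probability at least $0.99$ there are at least $K/2$ profiles with $|\delta|\ge\Delta$. In that case $\bar p$ is $\varepsilon$-far by Lemma 1.

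The last $T'$ sources supply i.i.d. draws, each different from the dummy with probability at most $0.01$. We have $d_{\rm TV}(\mathrm{Bin}(k,p),\mathrm{Poi}(kp))\le p$ (Barbour and Hall 1984). Their non-dummy cell counts are therefore within total variation $0.01$ of the Poisson counts in Definition 6.

Given the multiset of nonzero records, the data are obtained by assigning strata and positions uniformly at random, whatever the profiles are. With Poisson counts, this multiset is a Poisson process with intensity $P_{\Pi_b}$ on the nonzero records. The two processes have Hellinger affinity at least $e^{-0.005}$, so their total variation distance is at most $0.1$. A tester would distinguish them with advantage at least $1/3-0.05$, a contradiction. ∎

We use the matrices
$$J=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad W=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
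which satisfy $\det(sJ+tH+yW)=4sy-t^2$.

For $\sigma,\sigma'\in\{-1,0,1\}$, let $\Theta_{\sigma\sigma'}$ be the table with entries $\frac14+\frac18(\sigma(-1)^i+\sigma'(-1)^j)$, $i,j\in\{0,1\}$. It has mass 1 and determinant $-\sigma\sigma'/16$. With $(\chi_{-1},\chi_0,\chi_1)=(1,-2,1)$,
$$\sum_{\sigma,\sigma'}\chi_\sigma\chi_{\sigma'}\,G(\Theta_{\sigma\sigma'})=0\quad\text{for every polynomial $G$ of degree at most 3},\tag{5}$$
because each monomial has degree at most one in $\sigma$ or in $\sigma'$. Matching three moments in this manner is an idea from the lower bound of Canonne et al. (2018).

### 4.1 On Sources with at Most Three Draws

**Theorem 3.** *For $c\le3$, every tester has $T\gtrsim R_c$.*

*Proof.* Let $m=n/C_0$. Give the profile $(0;\Theta_{\sigma\sigma'})$ the signed weight $m\chi_\sigma\chi_{\sigma'}/4$. Let $\Pi_1$ be the positive part and $\Pi_0$ the negative part. Both have mass and size $2m$, the measure $\Pi_0$ is supported on null profiles, and $P_{\Pi_0}=P_{\Pi_1}$ by (5). Lemma 7 with $K=m$, $\Delta=1/16$ and $S=m/(128C_0\varepsilon)$ gives $T\gtrsim n/\varepsilon$.

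For $c=1$, let $\Pi_0$ put mass $m$ on the profile with $k$ dedicated sources $J/4$. Let $\Pi_1$ be $m$ times the law of the profile with sources $(J+\sigma_iW)/4$, $i\le k$, for independent uniform signs $\sigma_i$. Since $f$ is affine, $P_{\Pi_0}=P_{\Pi_1}$.

Here $\delta=\sum_i\sigma_i/4$, so the Paley–Zygmund inequality allows $K=3m/16$ and $\Delta=\sqrt k/8$. Lemma 7 applies with $S=mk$ and $k$ a small constant times $\varepsilon^{-2}$. It gives $T\gtrsim n/\varepsilon^2$. Lemma 6 supplies the remaining term of $R_c$. ∎

### 4.2 On Sources with Four Draws

By duality, it will suffice to study a statistic of one record whose mean is nearly zero on null profiles and nearly nonnegative on all profiles. Locally, such a mean is close to a multiple of $\det^2$ (Lemma 8). The multiple can change only slowly as sources are added (Lemma 9), and it must be small on large profiles if the variance is small. It is therefore small on small profiles too (Lemma 10), and the statistic cannot detect light dependent strata (Lemma 11).

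**Lemma 8.** *Let $D$ be an irreducible real polynomial, and let $\mathcal O$ be an open set containing a point where $D=0$ and $\nabla D\ne0$. Let $\mathcal P$ be a finite-dimensional normed space of polynomials whose members divisible by $D^2$ are exactly the real multiples of $D^2$. Let $\ell$ be a linear functional with $\ell(D^2)=1$.*

*Suppose that $\eta>0$, and that $G\in\mathcal P$ satisfies $G\ge-\eta$ on $\mathcal O$ and $G\le\eta$ on $\mathcal O\cap\{D=0\}$. Then $a=\ell(G)$ satisfies*
$$a\ge-C\eta,\qquad\|G-aD^2\|\le C\sqrt{\eta(|a|+\eta)},$$
*where $C$ depends only on $D,\mathcal O,\mathcal P,\ell$.*

*Proof.* Let $\Sigma$ be the part of $\{D=0\}$ in a small closed ball around the given point. It is a piece of a smooth hypersurface. Coprime polynomials have a common zero set of codimension at least two, so every polynomial vanishing on $\Sigma$ is divisible by $D$. Applying this twice shows that $\sup_\Sigma(|E|+|\nabla E|)$ vanishes only if $D^2$ divides $E$. This expression is thus a norm on $\ker\ell$.

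For $z\in\Sigma$, a unit vector $v$ and small $\theta>0$,
$$-\eta\le G(z+\theta v)\le\eta+\theta\,\nabla G(z)\cdot v+O(\theta^2\|G\|).$$
The polynomial $E=G-aD^2\in\ker\ell$ has the same values and gradients on $\Sigma$ as $G$. Equivalence of norms gives
$$\|E\|=O\big(\eta/\theta+\theta(|a|+\|E\|)\big).$$
Taking $\theta$ to be a small constant times $\sqrt{\eta/(|a|+\eta)}$ proves the second claim. Evaluating $G$ at a fixed point of $\mathcal O$ with $D\ne0$ gives $-a=O(\sqrt{\eta(|a|+\eta)})$, which implies the first. ∎

From now on $c=4$. Write $f(tH)=\sum_{l=0}^4\xi_lt^l$. Call a profile *flat* if $\lambda(\pi)$ is a multiple of $J$. Flat profiles are null, and unions of flat profiles are flat.

**Lemma 9.** *There are finitely many flat profiles without diffuse part, with laws $e_1=f(J/8),e_2,\dots,e_d$, and real polynomials $C_{ijl}$ such that*
$$(e_i-1)\,\xi_4=\sum_{j=1}^d\sum_{l=0}^3(e_j-1)\,C_{ijl}(e_1,\dots,e_d)\,\xi_l\qquad(1\le i\le d).\tag{6}$$

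*Proof.* Write $f(s,t)=f(sJ+tH)=1+\sum_{1\le i+j\le4}\xi_{ij}s^it^j$, so that $\xi_l=\xi_{0l}$ for $l\ge1$. It suffices to prove (6) with the $\xi_{ij}$ treated as indeterminates. Let $\mathcal R$ be their polynomial ring, graded by $\deg\xi_{ij}=i+j$.

Let $\mathcal N$ be the span of the finite products $\prod_kf(s_k,t_k)$ with $|t_k|\le s_k\le1/4$ and $\sum_kt_k=0$. These products are laws of flat profiles, and $\mathcal N$ is an algebra. Scaling all $(s_k,t_k)$ by $\theta\in[0,1]$ multiplies the component of degree $g$ by $\theta^g$. Hence $\mathcal N$ contains the homogeneous components of its members.

*Step 1: generators.* Expand formally $\ln f(s,t)=\sum\gamma_{ij}s^it^j$, where $\gamma_{ij}$ is homogeneous of degree $i+j$, and put $\alpha=\gamma_{01}$. For arbitrary arguments,
$$\prod_kf(s_k,t_k)=\exp\Big(\alpha\sum_kt_k\Big)\exp\Big(\sum_{(i,j)\ne(0,1)}\gamma_{ij}\sum_ks_k^it_k^j\Big).\tag{7}$$
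We claim that every $\gamma_{ij}$ other than $\alpha$ lies in $\mathcal N$. For $\gamma_{10}$, use the product with the single factor $f(s,0)$.

For degree $g\ge2$, take the logarithm of $f(s,t)f(s',-t/2)^2$. Its component of degree $g$ is a polynomial in the components of this product, so
$$\sum_{i+j=g}\gamma_{ij}\big(s^it^j+2s'^i(-t/2)^j\big)\in\mathcal N$$
for an open set of $(s,s',t)$. These coefficient vectors span $\mathbb R^{g+1}$. Indeed, a form $G$ of degree $g$ with $G(s,t)+2G(s',-t/2)\equiv0$ must be a multiple of $t^g$, and then it is zero since $1+2(-1/2)^g\ne0$. This proves the claim.

*Step 2: finite generation.* We use the argument of Artin and Tate (1951). Let $\mathcal N_0\subseteq\mathcal N$ be generated by the $\gamma_{ij}$ other than $\alpha$ with $i+j\le5$. Then $\mathcal R=\mathcal N_0[\alpha]$. The coefficient of $t^5$ in $f(0,t)$ vanishes, which gives a monic quintic equation for $\alpha$ over $\mathcal N_0$. So $\mathcal R$ is a finite module over the Noetherian ring $\mathcal N_0$, and so is its submodule $\mathcal N$.

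Consequently $\mathcal N$ is generated as an algebra by finitely many of its spanning products $e_1,\dots,e_d$, and we may include $e_1=f(1/8,0)$. The ideal $\mathcal N_+$ of members with zero constant term is generated by the $e_j-1$.

*Step 3: the identity.* Let $\mathcal J=\sum_{l\le3}\alpha^l\mathcal N$, and let $\Phi$ be any linear functional on $\mathcal R$ vanishing on $\mathcal J$. By (7) and Step 1, the polynomial $\Phi\big(\prod_{k=0}^Kf(s_k,t_k)\big)$ is divisible by $(\sum_kt_k)^4$. It has degree at most four in each pair $(s_k,t_k)$, so the quotient is a constant.

Comparing coefficients of $t_0^4$ shows that $\Phi\big(\xi_4\prod_{k=1}^Kf(s_k,t_k)\big)$ does not depend on its arguments. It therefore equals $\Phi(\xi_4)$. As $\Phi$ was arbitrary, $(e_i-1)\xi_4\in\mathcal J$.

All components of $(e_i-1)\xi_4$ have degree at least five. Discarding lower degrees in its representation shows that it lies in $\sum_{l\le3}\alpha^l\mathcal N_+$. Finally, (7) gives $\xi_l\in\alpha^l/l!+\sum_{k<l}\alpha^k\mathcal N$, so by induction $\alpha^l\in\sum_{k\le l}\xi_k\mathcal N$. This proves (6). ∎

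The objects in Lemma 9 are fixed once and for all. Let $m$ and $S$ exceed a large absolute constant, and put
$$V=\min\{S^{6/7},\ m/\ln^2m\},\qquad\eta(\pi)=\frac1m+\frac{\operatorname{size}(\pi)}S.$$
The next two lemmas concern a function $\psi$ of the following kind. Such a function will be produced in the proof of Theorem 4.

**Assumption 1.** The function $\psi$ on records is bounded, and $F(\pi)=\langle\psi,P_\pi\rangle$ satisfies:

(a) $F(\pi)\ge-\eta(\pi)$ for every profile;

(b) $F(\pi)\le\eta(\pi)$ for every null profile;

(c) $\langle\psi^2,P_\pi\rangle\le400\,\eta(\pi)$ for every null profile.

**Lemma 10.** *Under Assumption 1, every flat profile $\pi_0$ of size at most 2 satisfies $|\langle\psi,P_{\pi_0}\xi_4\rangle|\lesssim1/V$.*

*Proof.* For $k\in\mathbb N^d$, let $\pi_k$ be $\pi_0$ together with $k_j$ copies of the $j$-th profile of Lemma 9, for each $j$. Write $\lambda(\pi_k)=s_kJ$, and note that $s_k\ge k_1/8$. Define
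$$b_l(k)=\langle\psi,P_{\pi_k}\xi_l\rangle,\qquad a(k)=b_4(k),\qquad\eta_k=\frac1m+\frac{1+|k|}S.$$
The functions $b_l$ are bounded, which justifies the manipulations of series below.

*Step 1: local form.* For $s\in[1/8,1/4]$ and $|t|,|y|<1/32$, let
$$G(t,y)=F\Big(\pi_k\cup\Big\{sJ+tH+\frac{yW}{4(s_k+s)}\Big\}\Big).$$
The added source is a valid table, and the determinant of the whole profile is $y-t^2$. Apply Lemma 8 with $D=y-t^2$, with $\mathcal P$ the polynomials of total degree at most four, and with $\ell$ the coefficient of $t^4$. Here $\ell(G)=a(k)$ for every $s$.

For $l\le3$, the coefficient of $t^l$ in $G(t,0)$ is a polynomial in $s$ of degree at most four whose value at $s=0$ is $b_l(k)$. Extrapolating from $[1/8,1/4]$, we obtain
$$a(k)\ge-O(\eta_k),\qquad|b_l(k)|\lesssim\sqrt{\eta_k(|a(k)|+\eta_k)}\quad(l\le3).\tag{8}$$

*Step 2: large profiles.* Write $f(J/8+yW)=e_1+y\phi_1+y^2\phi_2+\cdots$. The law $e_1$ charges every word, so $\phi_1$ and $\phi_2$ have bounded densities with respect to it. The density $\varphi$ of $\phi_1$ has mean zero. We claim that
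$$|\langle\psi,P_{\pi_k}\phi_2\rangle|\lesssim\eta_k+\sqrt{\eta_k}/(1+k_1).\tag{9}$$
For $k_1=0$, this follows from Cauchy–Schwarz and (c) applied to $\pi_k\cup\{J/8\}$.

For $k_1\ge1$, remove one source $J/8$ from $\pi_k$ to obtain $\pi'$. The profile $\pi'\cup\{J/8+yW,\,J/8-yW\}$ is flat for $|y|\le1/8$. By (a) and (b), its value of $F$ is a polynomial in $y$ with coefficients $O(\eta_k)$. The coefficient of $y^2$ gives
$$2\langle\psi,P_{\pi_k}\phi_2\rangle=\langle\psi,P_{\pi'}\phi_1^2\rangle+O(\eta_k).$$
Let $o_1,\dots,o_{k_1+1}$ be the words of the $k_1+1$ copies of the first profile in $\pi_k\cup\{J/8\}$. By symmetry,
$$\langle\psi,P_{\pi'}\phi_1^2\rangle=\mathbb E\Big[\psi\cdot\tbinom{k_1+1}2^{-1}\sum_{i<j}\varphi(o_i)\varphi(o_j)\Big].$$
The summands are orthogonal, so their average has $L_2$ norm $O(1/k_1)$. Cauchy–Schwarz and (c) now give (9).

At $s=1/8$, the coefficient of $y^2$ in $G$ is $\langle\psi,P_{\pi_k}\phi_2\rangle/(4s_k+1/2)^2$. By Lemma 8, it also equals $a(k)+O\big(\sqrt{\eta_k(|a(k)|+\eta_k)}\big)$. Hence
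$$|a(k)|\lesssim\eta_k+\sqrt{\eta_k}/(1+k_1)^3.\tag{10}$$

*Step 3: averaging.* For $u\ge0$, let $\mu_u$ be the product of negative binomial laws
$$\mu_u(k)=\prod_{j=1}^d\binom{k_j+4}4\frac{u^{k_j}}{(1+u)^{k_j+5}}.$$
Put $A(u)=\mathbb E_{\mu_u}a(k)$ and $\bar\eta_u=1/m+u/S$. Our goal is to bound $A(0)=a(0)$.

For $u\ge1$, each fixed moment of $1+|k|/u$ under $\mu_u$ is bounded, and
$$\mathbb E_{\mu_u}(1+k_j)^{-4}\lesssim u^{-4},\qquad\eta_k\lesssim\bar\eta_u(1+|k|/u).\tag{11}$$
Let $L=V^{1/6}$. Then $L/S\le1/V$ and $\bar\eta_L\le2/V$. From (10), (11) and Hölder's inequality,
$$|A(L)|\lesssim\bar\eta_L+\sqrt{\bar\eta_L}/L^3\lesssim1/V.\tag{12}$$

*Step 4: slow variation.* Let $\nabla_i$ be the forward difference along the unit vector $\mathbf 1_i$. Put $\omega_i(k)=\mu_u(k)(k_i+5)/(1+u)$, extended by zero outside $\mathbb N^d$. Direct differentiation gives
$$A'(u)=\sum_i\sum_k\omega_i(k)\nabla_ia(k).$$
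Multiply (6) by $P_{\pi_k}$ and pair it with $\psi$. This expresses $\nabla_ia(k)$ as a fixed finite linear combination of terms $\nabla_jb_l(k+v)$, with $l\le3$ and $v\in\mathbb N^d$. After summation by parts, $A'(u)$ is a fixed finite linear combination of the sums
$$\sum_kb_l(k)\big[\omega_i(k-v-\mathbf 1_j)-\omega_i(k-v)\big].\tag{13}$$

Suppose $u\ge1$. Then
$$\frac{\mu_u(k-\mathbf 1_j)}{\mu_u(k)}=\frac{k_j(1+u)}{(k_j+4)u}\le2,$$
and this ratio is $1+O(1/u+1/(1+k_j))$. The bracket in (13) is therefore $O(\mu_u(k)\zeta(k))$, where
$$\zeta(k)=\Big(1+\frac{|k|}u\Big)\Big(\frac1u+\frac1{1+k_j}\Big).$$
By (11), $\mathbb E_{\mu_u}[\zeta^2\eta_k]\lesssim\bar\eta_u/u^2$. The first part of (8) gives $\mathbb E_{\mu_u}|a|\le A(u)+O(\bar\eta_u)$. The second part of (8) and Cauchy–Schwarz then give
$$|A'(u)|\lesssim\frac{\sqrt{\bar\eta_u}}u\sqrt{|A(u)|+\bar\eta_u}\qquad(u\ge1).$$
For $u\le1$ we have $\mu_u\lesssim\mu_1$ pointwise, so the bracket in (13) is $O(\mu_1(k)(1+|k|))$. The same argument gives $|A'(u)|\lesssim\sqrt{\bar\eta_1(|A(1)|+\bar\eta_1)}$.

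Let $A^*=\max_{[0,L]}|A|+\bar\eta_L$. We have
$$\sqrt{\bar\eta_1}+\int_1^L\frac{\sqrt{\bar\eta_u}}u\,du\lesssim\frac{\ln m}{\sqrt m}+\sqrt{\frac LS}\lesssim\frac1{\sqrt V}.$$
Integrating the bounds on $A'$ and using (12) yields $A^*\lesssim1/V+\sqrt{A^*/V}$. Hence $A^*\lesssim1/V$. ∎

Write $F(x)$ for the value of $F$ at the profile with diffuse part $x$ and no dedicated source.

**Lemma 11.** *Under Assumption 1, if $0<h\le S/m$ and $h^4\le V/m$, then*
$$\sum_{\sigma,\sigma'=\pm1}F(h\Theta_{\sigma\sigma'})\lesssim1/m.$$

*Proof.* Let $|x|\le\rho\le1/12$. For tables $q,q'$ with entries in $(1,3)$, put $G(q,q')=F(x;\rho q,\rho q'-x)$. This profile has table $\rho(q+q')$.

Apply Lemma 8 with $D=\det(q+q')$, with $\mathcal P$ the polynomials of degree at most four in each of $q$ and $q'$, and with $\ell(G)$ the coefficient of $t^4$ in $G(tH,J)$. Then $\ell(G)=\rho^4\langle\psi,P_{\pi_0}\xi_4\rangle$ for the flat profile $\pi_0=(x;\rho J-x)$. Since $F(x)=G(0,x/\rho)$, Lemma 10 gives
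$$|F(x)|\lesssim\|G\|\lesssim\rho^4/V+1/m+1/S\qquad(|x|\le\rho).\tag{14}$$
If $S\ge m$, the lemma follows by taking $\rho=h\le(\ln m)^{-1/2}$.

Suppose $S<m$. Take $\rho=(V/S)^{1/4}$, so that $h\le\rho\le S^{-1/28}$, and let
$$g(\theta)=\sum_{\sigma,\sigma'}\chi_\sigma\chi_{\sigma'}F(\theta\Theta_{\sigma\sigma'}).$$
The function $F(x)$ is entire in $x$. By (5), the Taylor series $\sum_jg_j\theta^j$ of $g$ has no terms of degree below four.

Cauchy–Schwarz and (c), applied to the null profile with only the diffuse part $J/4$, give $|F(x)|\lesssim\exp(\frac12\sum_{ij}|4x_{ij}-1|^2)$ for complex $x$. By Cauchy's estimate, $|g_j|\lesssim1$ uniformly in $j$.

On $[0,\rho]$, the terms of degree at least 28 thus sum to $O(\rho^{28})=O(1/S)$, while $|g|\lesssim1/S$ by (14). So the Taylor polynomial of degree 27 is $O(1/S)$ on $[0,\rho]$, which gives $|g_j|\rho^j\lesssim1/S$ for $j\le27$. Consequently
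$$|g(h)|\le(h/\rho)^4\sum_{j\ge4}|g_j|\rho^j\lesssim\frac{h^4}{\rho^4S}=\frac{h^4}V\le\frac1m.$$
The terms of $g(h)$ with $\sigma\sigma'=0$ come from null profiles. By (a) and (b), they are $O(1/m+h/S)=O(1/m)$. The remaining terms form the stated sum. ∎

**Theorem 4.** *For $c=4$, every tester has $T\gtrsim R_4$.*

*Proof.* Let $m,S,h$ be as in Lemma 11. Let $\Gamma^*$ put mass $\kappa m$ on each of the four diffuse profiles $h\Theta_{\sigma\sigma'}$ with $\sigma,\sigma'=\pm1$, where $\kappa\le1/4$ is a small absolute constant.

Call a measure $\Gamma$ *affordable* if $\int\eta\,d\Gamma\le1$. It then has mass at most $m$ and total size at most $S$. Let $\mathcal K$ be the set of signed measures on records of the form
$$P_{\Gamma_0}-P_{\Gamma_1}+\nu+\nu',\qquad\sum\nu^2/P_{\Gamma_2}\le\tfrac1{400},\qquad\sum|\nu'|\le\tfrac1{400}.$$
Here $\Gamma_0,\Gamma_1,\Gamma_2$ are affordable, $\Gamma_0$ and $\Gamma_2$ are supported on null profiles, and $\nu$ vanishes wherever $P_{\Gamma_2}$ does. The function $(a,b)\mapsto a^2/b$ is convex, so $\mathcal K$ is a convex subset of $\ell_1$. It contains a ball around zero.

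Suppose that $P_{\Gamma^*}\notin\mathcal K$. By the Hahn–Banach theorem, there is a bounded $\psi$ with $\langle\psi,P_{\Gamma^*}\rangle=1$ and $\langle\psi,\cdot\rangle\le1$ on $\mathcal K$. Taking $\Gamma_1$ or $\Gamma_0$ to be the mass $1/\eta(\pi)$ at a single profile, with all other terms zero, gives parts (a) and (b) of Assumption 1. Taking $\Gamma_2$ to be such a mass and $\nu$ proportional to $\psi P_{\Gamma_2}$ gives part (c). Lemma 11 then gives $1=\langle\psi,P_{\Gamma^*}\rangle\lesssim\kappa$, which is false for small $\kappa$.

Hence $P_{\Gamma^*}\in\mathcal K$. With the corresponding measures, set
$$\Pi_0=\Gamma_0+\Gamma_2,\qquad\Pi_1=\Gamma^*+\Gamma_1+\Gamma_2.$$
Both have mass at most $3m$ and total size at most $3S$. Their record intensities dominate $P_{\Gamma_2}$ and differ by $\nu+\nu'$. At every record,
$$\big(\sqrt{P_{\Pi_0}}-\sqrt{P_{\Pi_1}}\big)^2\le\min\Big\{|\nu+\nu'|,\ \frac{(\nu+\nu')^2}{4P_{\Gamma_2}}\Big\}\le2|\nu'|+\frac{\nu^2}{P_{\Gamma_2}}.$$
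The sum over records is at most $3/400$. So these measures qualify for Lemma 7, with $K=4\kappa m$ and $\Delta=h/16$.

It remains to choose the parameters. Let
$$m=\frac n{C_0},\qquad S=\frac1{C_1}\min\Big\{\frac{n^{21/22}}{\varepsilon^{14/11}},\ \frac n{\varepsilon\sqrt{\ln n}}\Big\},\qquad h=\frac{32C_0\varepsilon S}{\kappa m}.$$
Then $K\Delta=8C_0\varepsilon S$, and $h\le S/m$ for small $\varepsilon$. The condition $h^4\le V/m$ reads
$$(32C_0/\kappa)^4\,\varepsilon^4S^4/m^3\le\min\{S^{6/7},\ m/\ln^2m\}.$$
It holds for a large absolute constant $C_1$, because $S^{22/7}\le C_1^{-22/7}n^3/\varepsilon^4$ and $S^4\le C_1^{-4}n^4/(\varepsilon^4\ln^2n)$. Lemma 7 gives $T>S$, and Lemma 6 supplies the term $\sqrt n/\varepsilon^2$. ∎

Theorems 1–4 and Lemma 6 together give the main result.

**Corollary 1.** *There are absolute constants $C,n_0,\varepsilon_0>0$ such that the following holds for all $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $c,T\ge1$. A tester exists if $cT\ge CR_c$, and none exists if $cT\le R_c/C$.*

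### 4.3 Discussion

Three consequences deserve mention. First, five draws per source are necessary and sufficient to match the i.i.d. rate throughout the parameter range. At constant accuracy, four are necessary and sufficient for a sublinear rate. Thus the two or three draws that give sublinear identity and closeness testing do not do so for conditional independence.

Second, the rates for $c=4$ measure the price of choosing weights from the data being weighted. Down-weighting strata above size $L$ costs a bias of $T/L$ and leaves a standard deviation of $\sqrt{TL^5}$. These balance at $T^{6/7}$, and comparison with the signal $\varepsilon^4T^4/n^3$ gives the exponent $21/22$. When the number of strata is the binding constraint, lowering the weight gradually over $\ln n$ scales reduces the bias to $n/\ln^2n$. Theorem 4 shows that no tester improves on these two devices by more than a constant factor.

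Third, Corollary 1 extends to $X$ and $Y$ on any fixed finite alphabets, with constants depending on their sizes. For the upper bound, test each pair of indicators $\mathbf 1\{X=x\}$ and $\mathbf 1\{Y=y\}$ with small constant error probability. By the argument of Lemma 1, some pair is $\Omega(\varepsilon)$-far whenever $\bar p$ is $\varepsilon$-far. The binary lower bound carries over because merging symbols preserves conditional independence and does not increase distance.

## 5 Conclusion

This paper has determined, up to constant factors, the sample complexity of conditional independence testing from heterogeneous sources, for every number of draws per source and for $X,Y$ on fixed alphabets. Questions that remain open include the dependence on growing alphabets for $X$ and $Y$, the effect of unequal numbers of draws, and an explicit description of the hard instances for four draws, which were obtained here by duality.
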